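\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem{remark}{Remark}
\newtheorem{recipe}{Recipe}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\ttau}{\tilde{\tau}}
\newcommand{\bsigma}{\bar{\sigma}}
\newcommand{\GLS}{\mathrm{GLS}}
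\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Optimal Reporting for Weighted Estimands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Readers of a study with $K$ group-level effects often want different weighted averages of those effects. I ask how much the researcher must publish so that each of them can conduct valid inference. For every class of weights and every covariance matrix, the shortest report that gives all readers unbiased estimates of a prescribed precision has size equal, up to an additive logarithmic term, to the value of a log-determinant design problem over the class. It consists of one weighted estimate, one heterogeneity statistic, and one integer. When heterogeneity is at least as large as sampling noise, the same value determines up to constants the size needed for valid confidence intervals of any form. Under weaker heterogeneity a second cost appears, which I determine for a broad family of classes. For the bounded variance class under homogeneous effects, no report with $o(\sqrt K)$ further digits improves on the interval of Vilfort (2026), while order $\sqrt K$ digits do.
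\end{abstract}

\section{Introduction}\label{sec:introduction}
Multisite experiments and event studies produce an estimated effect for each of many groups, and their readers care about different averages of these effects. What gets published is a few numbers. A basic question is how many numbers are needed, and which ones, if every reader is to obtain a valid and short confidence interval (CI) for her own average.

For example, consider an experiment at $K$ sites whose site-level estimates cannot be circulated, as in \citet{allcott}. \citet{vilfort} shows that a weighted estimate and a single heterogeneity statistic already give a CI that is valid for each reader in a class. Its margin of error adds to the usual one the product of a confidence bound on heterogeneity and a distance between weights. He proves that his center has minimax bias among weighted estimators, and that his confidence bound is optimal among quantile-unbiased bounds. These results take the form of the report as given. They do not say whether another short report would serve readers better, or what a longer one would buy.

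In this paper, I optimize over the report itself. Besides the two statistics above, the researcher may publish an integer that depends in any way on the data and on a public random seed. The size of the report is the expected logarithm of this integer, so any table printed to finitely many digits is included. Each reader may process the report in any way. I obtain three finite-sample results.

The first result solves the problem for estimation. Suppose each reader must be able to recover her conventional estimate without bias, and with an added variance of at most $1/t$ times the squared heterogeneity in estimates. The least possible size is then a \textit{disagreement index} $\cI(t)$, up to an additive logarithmic term that does not involve $K$. This holds for every class and every covariance matrix. The index is the maximum of a log-determinant over distributions of readers, and the maximizer yields the optimal report. For ellipsoidal classes, allowing bias does not change the leading term.

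The second result concerns arbitrary CIs. Coverage must hold without any restriction on the effects, and the length must be at most $\ell$ with high probability when heterogeneity is at most $\eta$. If $\eta^2\geq K-1$, so that heterogeneity may be as large as sampling noise, then the least size is of order $\cI(\eta^2/\ell^2)$ for every class. The constants depend only on the error levels. If heterogeneity is weaker, the researcher may be unable to tell signal from noise and must then spend digits on both. I measure this cost by a \textit{noise index}. The sum of the two indices is a lower bound for every class, and it is attained for classes of bounded cotype, which include all ellipsoids and classes with bounded weight ratios. For Vilfort's truncated simplex and covariate balance classes the second cost is absent once $\ell$ exceeds the standard errors by a logarithmic factor.

The third result identifies when Vilfort's report is already the right one. For his bounded variance class, I bound the accuracy of any valid CI in terms of his heterogeneity bound at a slightly perturbed level. Under homogeneous effects the perturbation vanishes for all reports of size $o(\sqrt K)$. Thus the heterogeneity statistic is valuable, a long run of further digits is worthless to first order, and only after that does more disclosure help.

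Reporting to an audience with diverse objectives has been studied by \citet{hildreth} and \citet{andrews}, and \citet{athey} ask what should accompany an estimate and its standard error. \citet{kwon} derive optimal linear CIs for one estimand under a heterogeneity bound, using the full data. The mathematically closest work concerns the compression of inner products. \citet{kremer} and \citet{alon} give orders of magnitude for unrestricted or worst-case sets of queries, \citet{hadar} find the exact constant for estimating a correlation, and \citet{safaryan} bound the cost of unbiased compression in Euclidean loss. These problems are counterparts of a spherical class without sampling noise, and I claim no novelty for the form of $\cI$ in that case. \citet{harbuzova} average over a distribution of queries, and \citet{bala} compare linear with query-dependent decoding. Sampling noise enters in work on estimation and testing with limited communication, where the loss is Euclidean \citep{zhu,han,barnes,szabo}. To my knowledge, the characterization for each given class and the results for CIs under sampling noise are new.

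The proofs borrow several ideas. The index $\cI$ is a Bayesian $D$-optimal design criterion, related to the information gain of \citet{srinivas}, and its first-order condition is the argument of \citet{kiefer}. The integer is produced by the sampler of \citet{lielgamal}. Gaussian noise is known to be optimal under unbiasedness in other problems \citep{derpich,nikolov}. I remove unbiasedness by adapting the correlation shift of \citet{hadar}, and I bound the information in a report by adapting the score bounds of \citet{barnes}. The enclosing ellipsoid used under weak heterogeneity comes from a separation argument in the style of \citet{maurey}.

Section \ref{sec:setting} describes the model, and Section \ref{sec:indices} defines the two indices. Sections \ref{sec:estimation} and \ref{sec:intervals} treat estimation and CIs. Section \ref{sec:implementation} summarizes the procedure, and Section \ref{sec:conclusion} concludes. All proofs are in the appendices.

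\section{Model Setting}\label{sec:setting}
I work in the normal model of \citet{vilfort}. The group-level effects form a vector $\theta\in\R^K$, where $K\geq3$, and I write $d=K-1$. Weights belong to $\W=\{\lambda\in\R^K:\one'\lambda=1\}$. A reader with weights $\lambda$ has estimand $\tau_\lambda=\lambda'\theta$. Her conventional estimator is $\htau_\lambda=\lambda'\htheta$, with variance $\sigma_\lambda^2=\lambda'\Sigma\lambda$. The researcher uses weights $w$ and faces a class of readers $\Lambda$.

\begin{assumption}\label{ass:normal}
$\htheta\sim N(\theta,\Sigma)$. The matrix $\Sigma$ is positive definite and is known to the researcher and the readers.
\end{assumption}

\begin{assumption}\label{ass:class}
The class $\Lambda\subseteq\W$ is compact and convex, and it contains $w$ and at least one other point.
\end{assumption}

Both assumptions are maintained throughout. Heterogeneity, the maximum distance between weights, and the largest standard deviation are
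\begin{align*}
H(\theta)=\min_{\gamma\in\R}\norm{\Sigma^{-1/2}(\theta-\gamma\one)},\qquad
D=\max_{\lambda\in\Lambda}\norm{\Sigma^{1/2}(\lambda-w)},\qquad
\bsigma=\max_{\lambda\in\Lambda}\sigma_\lambda .
\end{align*}
Note that $0<D\leq2\bsigma$. Here $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix. Logarithms are natural, and $z_p$ is the $p$-quantile of the standard normal distribution function $\Phi$.

\subsection{Reports}
A \textit{seed} $\omega$ is a publicly observed random element, independent of $\htheta$, whose distribution the researcher chooses in advance. A \textit{report} is a triple
\begin{align*}
\bigl(\htau_w,\ H(\htheta),\ J\bigr),\qquad J=J(\htheta,\omega)\in\{1,2,\ldots\},
\end{align*}
and its \textit{size} is $\sup_{y\in\R^K}\E\log J(y,\omega)$. The first two entries are real numbers and are free of charge. Thus Vilfort's report has size zero, and adding $n$ decimal digits of any kind gives size at most $n\log10$.

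A reader's estimator or CI is any jointly measurable function of her weights, the report, and the seed. Probabilities are over the data and the seed. As in Vilfort's notion of uniform coverage, guarantees apply to each reader whose weights are fixed in advance.

\subsection{Standardized Coordinates}
Let the columns of the $K\times d$ matrix $V$ be an orthonormal basis for the orthogonal complement of $\Sigma^{-1/2}\one$. Define
\begin{align*}
X=V'\Sigma^{-1/2}\htheta,\qquad \mu=V'\Sigma^{-1/2}\theta,\qquad u_\lambda=V'\Sigma^{1/2}(\lambda-w),\qquad \cU=\{u_\lambda:\lambda\in\Lambda\}.
\end{align*}
Then $X=\mu+g$ with $g\sim N(0,I_d)$, and $\theta\mapsto(\tau_w,\mu)$ is a linear bijection. Since $\one'(\lambda-w)=0$,
\begin{align*}
\tau_\lambda=\tau_w+u_\lambda'\mu,\qquad \htau_\lambda=\htau_w+u_\lambda'X,\qquad H(\theta)=\norm{\mu},\qquad H(\htheta)=\norm{X},
\end{align*}
and $D=\max_{u\in\cU}\norm u$. The seminorm $S(\mu)=\max_{u\in\cU}|u'\mu|$ is the largest gap between the researcher's estimand and a reader's.

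\subsection{Classes of Readers}
The first two examples contain the three benchmark classes of \citet{vilfort}.

\begin{example*}[Bounded Variance]
Let $\Lambda=\{\lambda\in\W:\sigma_\lambda\leq\bsigma\}$, and let $w$ be the generalized least squares (GLS) weights $\Sigma^{-1}\one/\one'\Sigma^{-1}\one$, which have minimax bias for this class. Then $\cU$ is the ball of radius $D=(\bsigma^2-\sigma_{\GLS}^2)^{1/2}$, and $\htau_w$ is independent of $X$.
\end{example*}

\begin{example*}[Truncated Simplex and Covariate Balance]
Let $w\geq0$. The truncated simplex $\{\lambda\in\W:\lambda\geq(1-\epsilon)w\}$ is a polytope with $K$ vertices. The covariate balance class consists of the nonnegative weights that satisfy two-sided bounds on $M$ covariate means. Each of its vertices has at most $M+1$ nonzero entries and is determined by its support and its active bounds, so there are at most $(3K)^{M+1}$ vertices.
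\end{example*}

\begin{example*}[Bounded Ratios]
Let $w>0$ and $\Lambda=\{\lambda\in\W:|\lambda_k/w_k-1|\leq\epsilon\text{ for all }k\}$. This class lets readers scale each group up or down by a limited proportion.
\end{example*}

\section{Measuring the Cost of Disagreement}\label{sec:indices}
The maximum distance $D$ records how far readers can be from the researcher. The size of a good report also depends on the number of directions in which they can differ.

\subsection{Disagreement Index}
For a probability distribution $\nu$ on $\cU$, let $W_\nu=\int uu'\,d\nu(u)$. The \textit{disagreement index} at precision $t\geq0$ is
\begin{align}\label{eq:index}
\cI(t)=\max_\nu\ \frac12\log\det(I+tW_\nu).
\end{align}
This is a concave program. Concavity of the logarithm gives, for $a\geq1$,
\begin{align}\label{eq:index.properties}
\cI(at)\leq a\,\cI(t),\qquad \frac12\log(1+tD^2)\leq\cI(t)\leq\frac d2\log\Bigl(1+\frac{tD^2}{d}\Bigr)\leq\frac{tD^2}{2}.
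\end{align}
For $t>0$, let $W$ be a maximizing matrix in \eqref{eq:index}, and define
\begin{align}\label{eq:Gamma}
\Gamma=(I+tW)^{-1},\qquad q=\tr(I-\Gamma).
\end{align}
The next result shows that noise with covariance $\Gamma$ is small for all readers at once. I write $\KL$ for Kullback--Leibler divergence.

\begin{proposition}\label{prop:design}
For every $t>0$, $0<q\leq2\cI(t)$, and
\begin{align*}
u'\Gamma u\leq q/t\quad\forall u\in\cU,\qquad\quad \KL\bigl(N(x,\Gamma)\,\|\,N(0,I)\bigr)=\cI(t)+\frac{\norm x^2-q}{2}\quad\forall x\in\R^d.
\end{align*}
\end{proposition}
\begin{proof}
See Appendix \ref{app:design}.
\end{proof}

\subsection{Noise Index}
Consider a random effects model $\mu\sim N(0,P)$. Call the positive semidefinite matrix $P$ \textit{admissible} at heterogeneity $\eta$ if $\tr P\leq\eta^2$ or $\tr P^2\leq1$. In the first case the effects respect the heterogeneity bound on average. In the second, the data cannot reliably distinguish them from homogeneous effects. The \textit{noise index} is
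\begin{align*}
\cN(\ell,\eta)=\sup\Bigl\{\frac1{\norm P}:\ P\text{ is admissible at }\eta,\ \ \E S(P^{1/2}g)^2\geq\ell^2\Bigr\},
\end{align*}
where the supremum of the empty set is zero. It is large when effects that are faint in every direction can still add up to move some reader's estimand by $\ell$. It is nonincreasing in $\ell$ and is at most $dD^2/\ell^2$.

Two further features of the class will determine when this index is the whole cost of noise. The \textit{Gaussian width} is $G=\E S(g)$. The \textit{cotype constant} $\kappa$ is the least number such that
\begin{align}\label{eq:cotype}
\sum_iS(x_i)^2\leq\kappa^2\,\E S\Bigl(\sum_ig_ix_i\Bigr)^2
\end{align}
for all finite collections $x_i\in\R^d$, where the $g_i$ are independent standard normal variables. It does not depend on $\Sigma$, and it equals one when $\Lambda$ is an ellipsoid centered at $w$.

\begin{example*}[Bounded Variance, continued]
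Multiples of the identity are optimal in both programs. With $\eta_*=\max\{\eta,d^{1/4}\}$,
\begin{align}\label{eq:ball.indices}
\cI(t)=\frac d2\log\Bigl(1+\frac{tD^2}{d}\Bigr),\qquad
\cN(\ell,\eta)=\begin{cases}dD^2/\ell^2,&\ell\leq D\eta_*,\\0,&\ell>D\eta_*.\end{cases}
\end{align}
More generally, if $\cU$ is an ellipsoid with semi-axes $r_i$, Hadamard's inequality shows that $\cI(t)$ is the maximum of $\frac12\sum_i\log(1+t\nu_ir_i^2)$ over probability vectors $(\nu_i)$.
\end{example*}

\begin{example*}[Truncated Simplex and Covariate Balance, continued]
For a polytope with $n$ vertices, it suffices to take $\nu$ on the vertices, and $G\leq D\sqrt{2\log(2n)}$. Under equal weights and $\Sigma=\sigma^2I$, the uniform distribution on the vertices of the truncated simplex has $W_\nu=(D^2/d)I$. The truncated simplex then has the same disagreement index as the ball that encloses it.
\end{example*}

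\begin{example*}[Bounded Ratios, continued]
Linear programming duality gives $S(\mu)=\epsilon\min_\gamma\sum_kw_k|\theta_k-\gamma|$, which is within a factor of two of $\epsilon\sum_kw_k|\theta_k-\tau_w|$. By Minkowski's inequality, a sum of absolute values of linear forms satisfies \eqref{eq:cotype} with constant $\sqrt{\pi/2}$. Hence $\kappa<3$.
\end{example*}

\section{Optimal Reports for Estimation}\label{sec:estimation}
A report has \textit{precision} $t$ if readers have estimators $\ttau_\lambda$ such that
\begin{align}\label{eq:precision}
\E\bigl[(\ttau_\lambda-\htau_\lambda)^2\mid\htheta\bigr]\leq H^2(\htheta)/t\qquad\text{for all }\lambda\in\Lambda\text{ and all values of }\htheta.
\end{align}
It has \textit{unbiased precision} $t$ if these estimators also satisfy $\E[\ttau_\lambda\mid\htheta]=\htau_\lambda$ for all $\lambda$ and $\htheta$. In that case $\ttau_\lambda$ is unbiased for $\tau_\lambda$, with variance at most $\sigma_\lambda^2+(H^2(\theta)+d)/t$. Vilfort's Cauchy--Schwarz bound says that $\ttau_\lambda=\htau_w$ achieves precision $1/D^2$. Thus $\sqrt t\,D$ is the factor by which a report improves on that bound.

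\subsection{The Index Report}\label{sec:index.report}
Let the seed consist of independent vectors $Z_1,Z_2,\ldots\sim N(0,I_d)$ and, independently, the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process. One can think of the $Z_j$ as a public catalog of synthetic data sets. The researcher names one entry of the catalog. Let $x=\sqrt q\,X/\norm X$, with $x=0$ if $X=0$, and let $\varphi(\cdot\,;m,A)$ denote the $N(m,A)$ density. The \textit{index report} and the readers' estimators are
\begin{align}\label{eq:index.report}
J=\argmin_{j\geq1}\ T_j\,\frac{\varphi(Z_j;0,I)}{\varphi(Z_j;x,\Gamma)},\qquad\quad
\ttau_\lambda=\htau_w+\frac{H(\htheta)}{\sqrt q}\,u_\lambda'Z_J .
\end{align}

\begin{proposition}\label{prop:achievability}
The index report has size at most $\cI(t)+\log2$ and unbiased precision $t$. Given $\htheta$, each $\ttau_\lambda$ is normally distributed. For every $\lambda\in\Lambda$ and every $\theta$, the interval
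\begin{align}\label{eq:index.CI}
\Bigl[\ttau_\lambda\pm z_{1-\alpha/4}\bigl(\sigma_\lambda+H(\htheta)/\sqrt t\bigr)\Bigr]
\end{align}
covers $\tau_\lambda$ with probability at least $1-\alpha$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:achievability}.
\end{proof}

\subsection{Optimality}
The first main result shows that no report is appreciably shorter.

\begin{proposition}\label{prop:converse}
Let $t>0$.
\begin{enumerate}[label=(\roman*)]
\item For every class $\Lambda$, a report with unbiased precision $t$ has size at least
\begin{align*}
\cI(t)-2\log(2+tD^2)-2.
\end{align*}
\item If $\Lambda$ is an ellipsoid centered at $w$, a report with precision $t$, biased or not, has size at least
\begin{align*}
\cI(t)-2\log(2+tD^2)-2-7\bigl(2\cI(t)+3\bigr)^{3/4}.
\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

Together, Propositions \ref{prop:achievability} and \ref{prop:converse} show that the least size is $(1+o(1))\cI(t)$ along any sequence of problems in which $\cI(t)/\log(2+tD^2)\to\infty$. In other words, the leading constant is exact once readers disagree in many directions. Some logarithmic term is needed because $H(\htheta)$ is reported at no cost.

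\section{Optimal Reports for Confidence Intervals}\label{sec:intervals}
A reader who wants only a CI need not reproduce $\htau_\lambda$. She has no use for its sampling noise, and her procedure may be biased or may occasionally fail. I now allow for all of this.

Fix $\alpha,\beta\in(0,1/5]$. A report is \textit{$(\ell,\eta)$-informative} if each reader $\lambda\in\Lambda$ has an interval $CI_\lambda$, with length $|CI_\lambda|$, such that
\begin{align}
\P_\theta\{\tau_\lambda\in CI_\lambda\}&\geq1-\alpha\qquad\forall\theta\in\R^K,\label{eq:coverage}\\
\P_\theta\{|CI_\lambda|\leq\ell\}&\geq1-\beta\qquad\forall\theta:H(\theta)\leq\eta.\label{eq:length}
\end{align}
The bound $\eta$ enters only the length requirement. Let $B^*(\ell,\eta)$ be the infimum of the sizes of such reports. Lengths below $\bsigma$ are unattainable even with the full data, as one sees by comparing $\theta=0$ with $\theta=\Sigma\lambda/\sigma_\lambda$.

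\subsection{The Size of the Shortest Report}
The second main result characterizes $B^*$.

\begin{proposition}\label{prop:intervals}
There are constants $c,C>0$, depending only on $(\alpha,\beta)$, such that the following hold for all $K$, $\Sigma$, $\Lambda$, $\eta\geq0$, and $\ell\geq C\bsigma$.
\begin{enumerate}[label=(\roman*)]
\item $1+B^*(\ell,\eta)\geq c\,\bigl[\cI(\eta^2/\ell^2)+\cN(C\ell,\eta)\bigr]$.
\item $B^*(\ell,\eta)\leq C\,\bigl[1+\cI(\eta^2/\ell^2)+\cN(c\ell/\kappa,\eta)\bigr]$.
\item If $\eta^2\geq K-1$ or $\ell\geq CG$, then $B^*(\ell,\eta)\leq C\,\bigl[1+\cI(\eta^2/\ell^2)\bigr]$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendices \ref{app:lower} and \ref{app:upper}.
\end{proof}

Write $\asymp$ for equality up to factors that depend only on $(\alpha,\beta)$. Parts (i) and (iii) give, for every class,
\begin{align}\label{eq:frontier}
1+B^*(\ell,\eta)\asymp1+\cI(\eta^2/\ell^2)
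\end{align}
whenever $\eta^2\geq K-1$. The index report with the interval \eqref{eq:index.CI} attains this bound. It depends on $(\ell,\eta)$ only through $t\asymp\eta^2/\ell^2$, so a researcher with a given budget does not need to know $\eta$. For smaller $\eta$, parts (i) and (ii) agree up to constant factors in size and length whenever $\kappa$ is bounded.

\begin{example*}[Bounded Variance, continued]
Let $\ell\geq C\bsigma$. By \eqref{eq:ball.indices}, after adjusting the constants,
\begin{align*}
1+B^*(\ell,\eta)\asymp1+d\log\Bigl(1+\frac{(\eta^2+d)D^2}{d\,\ell^2}\Bigr)\quad\text{if }\ell\leq cD\eta_*,\qquad
B^*(\ell,\eta)=0\quad\text{if }\ell\geq CD\eta_*.
\end{align*}
The second statement uses Vilfort's CI. Since $H^2(\htheta)$ has mean $d+H^2(\theta)$ and variance $2d+4H^2(\theta)$, Chebyshev's inequality shows that his heterogeneity bound is of order at most $\eta_*$ with probability $1-\beta$. The term $d^{1/4}$ is the familiar detection radius \citep{ingster}. Under homogeneous effects, the required size jumps from zero to order $\sqrt K$ as the target length falls by a constant factor.
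\end{example*}

\begin{example*}[Truncated Simplex and Covariate Balance, continued]
For the truncated simplex, \eqref{eq:frontier} holds for every $\eta\geq0$ once $\ell\geq C\bsigma\sqrt{\log K}$. For the covariate balance class, it holds once $\ell\geq C\bsigma\sqrt{(M+1)\log K}$. The researcher achieves this by removing noise from the estimates before encoding them.
\end{example*}

\begin{example*}[Bounded Ratios, continued]
Since $\kappa<3$, parts (i) and (ii) determine the shortest report, up to constant factors in size and length, for all $\eta$ and all $\Sigma$.
\end{example*}

\begin{remark}[Fixed Tables of Estimates]
A common robustness exercise reports estimates under a fixed menu of weights. For the bounded variance class, suppose $J$ is replaced by the exact values of $\htau_{\lambda_1},\ldots,\htau_{\lambda_n}$, with $n<K-1$. Choose a unit vector $e$ orthogonal to every $u_{\lambda_i}$. The published numbers have the same distribution under $\mu=\eta e$ and $\mu=-\eta e$. Any valid CI for the reader $u=De$ therefore has length at least $2D\eta$ with probability at least $1-2\alpha$. In contrast, for $\eta^2\geq K-1$ the index report reduces this term by any given factor with a size that does not grow with $K$.
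\end{remark}

\subsection{Optimality of the Heterogeneity Bound}
Proposition \ref{prop:intervals} leaves room for a few digits to shorten Vilfort's CI by a constant factor. The next result rules this out under weak heterogeneity. Let $F(\cdot\,;a)$ be the distribution function of $\norm X^2$ when $\norm\mu=a$. Vilfort's upper confidence bound $\hat\eta_{1-b}$ for $H(\theta)$ is defined by
\begin{align*}
\{\hat\eta_{1-b}\geq a\}=\{F(H^2(\htheta);a)\geq b\},\qquad a>0.
\end{align*}
For $B\geq0$, let $B^+=B+\log(1+B)+1$.

\begin{proposition}\label{prop:plateau}
Consider the bounded variance class, a report of size at most $B$, and intervals that satisfy \eqref{eq:coverage}. Let $0\leq\eta<a$ and
\begin{align*}
\delta=a\sqrt{\frac{(a^2+d)B^+}{2d(d-1)}},
\end{align*}
and suppose $\alpha+\delta<1$. Set $\tau_w=0$, draw $\mu$ uniformly from the sphere of radius $\eta$, and independently draw $u_\lambda$ uniformly from the sphere of radius $D$. Then
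\begin{align*}
\P\{Da\in CI_\lambda\}\geq\P\{\hat\eta_{1-\alpha-\delta}\geq a\},
\end{align*}
and the same bound holds with $-Da$ in place of $Da$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:plateau}.
\end{proof}

To interpret the result, let $\eta=0$, $a=sd^{1/4}$, and $K\to\infty$. If $B=o(\sqrt K)$, then $\delta\to0$ and the lower bound tends to $\Phi(z_{1-\alpha}-s^2/\sqrt2)$. Now suppose $\sigma_{\GLS}=o(DK^{1/4})$, as when $\bsigma/\sigma_{\GLS}>1$ is fixed. Vilfort's one-sided CI has endpoint $\htau_w+z_{1-\alpha_1}\sigma_{\GLS}+D\hat\eta_{1-\alpha+\alpha_1}$, and it attains this limit for every $s$ if $\alpha_1\to0$ slowly. It is therefore asymptotically most accurate among all CIs based on reports of size $o(\sqrt K)$, including CIs tailored to the reader.

\section{Practical Implementation}\label{sec:implementation}
\begin{recipe}[Index Report with Size Budget $B>\log2$]\leavevmode
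\begin{enumerate}
\item Before seeing the estimates, publish the seed, choose $t$ with $\cI(t)=B-\log2$, and compute $(\Gamma,q)$ from \eqref{eq:Gamma}.
\item Compute $J$ from \eqref{eq:index.report}, and report $(\htau_w,H(\htheta),J)$.
\item Each reader looks up $Z_J$ and forms the interval \eqref{eq:index.CI}.
\end{enumerate}
\end{recipe}

For a sense of scale, let $J$ have about ten digits on average, so that $B=10\log10$. By \eqref{eq:index.properties}, $tD^2\geq44.6$ for every class and every $K$. At the $90\%$ level, the allowance for heterogeneity in \eqref{eq:index.CI} is then below $0.3\,H(\htheta)D$. The allowance in Vilfort's CI is $\hat\eta_{0.95}D$, which is close to $H(\htheta)D$ when heterogeneity is large. His interval is common to all readers, while \eqref{eq:index.CI} is centered separately for each. The search for $J$ takes time at least exponential in the size, so the recipe is suited to short reports.

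\section{Conclusion}\label{sec:conclusion}
The amount that a researcher must disclose is governed by a design problem over her readers. Its value gives the size of the shortest report for unbiased estimation, and gives the order of that size for all valid CIs when heterogeneity is substantial. Under weak heterogeneity there is an added cost of describing noise, and this cost can make a single heterogeneity statistic the best short report.

Some questions remain. The bounds in Proposition \ref{prop:intervals} need not match when $\eta^2<K-1$, $\ell<CG$, and $\kappa$ is large, and I have not determined $B^*$ in that case. I have also assumed normal estimates and a covariance matrix that readers know. The lower bounds continue to apply if readers know less, but the constructions use $\Sigma$.

\clearpage
\appendix
\begin{center}
\Large Supplemental Appendix to\\ ``Optimal Reporting for Weighted Estimands''
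\end{center}

\section{Proofs of Results for the Normal Model}
I write $\MI$ for mutual information. I use Pinsker's inequality, which bounds total variation by $\sqrt{\KL/2}$, and the Donsker--Varadhan inequality $\KL(P\|Q)\geq\E_Pf-\log\E_Qe^f$. I also use the Gaussian Poincar\'e inequality: an $L$-Lipschitz function of a standard normal vector has variance at most $L^2$. The lemmas are in Appendix \ref{app:lemmas}.

\subsection{Proof of Proposition \ref{prop:design}}\label{app:design}
The matrices $W_\nu$ form the convex hull of the compact set $\{uu':u\in\cU\}$. A maximizer $W$ therefore exists and comes from a finitely supported $\nu$. It is nonzero because $\cI(t)>0$, so $q>0$. Applying $x/(1+x)\leq\log(1+x)$ to the eigenvalues of $tW$ gives $q\leq2\cI(t)$.

The derivative of the objective at $W$ in the direction $uu'-W$ is nonpositive. Hence $u'\Gamma u\leq\tr(\Gamma W)=q/t$. Finally, the divergence in the statement equals $\frac12(\tr\Gamma-d+\norm x^2-\log\det\Gamma)$, where $\tr\Gamma-d=-q$ and $-\log\det\Gamma=2\cI(t)$.

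\subsection{Proof of Proposition \ref{prop:achievability}}\label{app:achievability}
Fix $\htheta$. Since $\norm x^2\leq q$, Lemma \ref{lem:sampler} and Proposition \ref{prop:design} give $Z_J\sim N(x,\Gamma)$ and $\E\log J\leq\cI(t)+\log2$. Thus $\ttau_\lambda$ is conditionally normal with mean $\htau_w+u_\lambda'X=\htau_\lambda$ and variance $H^2(\htheta)u_\lambda'\Gamma u_\lambda/q\leq H^2(\htheta)/t$. Each of the events
\begin{align*}
|\ttau_\lambda-\htau_\lambda|>z_{1-\alpha/4}H(\htheta)/\sqrt t,\qquad|\htau_\lambda-\tau_\lambda|>z_{1-\alpha/4}\sigma_\lambda
\end{align*}
has probability at most $\alpha/2$, and \eqref{eq:index.CI} covers when neither occurs.

\subsection{Proof of Proposition \ref{prop:converse}}\label{app:converse}
Let the report have size $B$. I may assume $B\leq\cI(t)$, and hence $B\leq tD^2/2$.

\paragraph{Step 1: Paying for the norm.} Apply the report to data with $\htau_w=0$ and $X=e$, where $\norm e=1$. The first two entries of the report are then constant. This gives an integer $J(e,\omega)$ and estimators $f_u=f_u(J,\omega)$ with $\E(f_u-u'e)^2\leq1/t$. In particular $\E f_u^2\leq2(1+tD^2)/t$. For $x\neq0$, define
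\begin{align*}
\hat R=\norm x+\frac{N}{\sqrt{2(1+tD^2)}},\qquad M=\bigl(J(x/\norm x,\omega),\omega,\hat R\bigr),\qquad F_u=\hat Rf_u,
\end{align*}
where $N$ is an independent standard normal variable. Then $F_u$ is a function of $(u,M)$, and
\begin{align}\label{eq:F.error}
\E\bigl[(F_u-u'x)^2\mid x\bigr]\leq(\norm x^2+1)/t .
\end{align}
In case (i), also $\E[F_u\mid x]=u'x$.

Draw $x\sim N(0,I-\Gamma)$. This vector lies in the range of $W$, and $\E\norm x^2=q$. By the Poincar\'e inequality $\Var\norm x\leq1$, so the capacity bound for additive Gaussian noise gives $\MI(x;\hat R)\leq\frac12\log(3+2tD^2)$. By Lemma \ref{lem:entropy},
\begin{align}\label{eq:MI.upper}
\MI(x;M)\leq B^++\tfrac12\log(3+2tD^2)\leq B+2\log(2+tD^2)+1 .
\end{align}

\paragraph{Step 2: An information inequality.} Let $y$ be any square-integrable vector, jointly distributed with $x$. For each fixed $y$, the ratio $\varphi(y;x,\Gamma)/\varphi(y;0,I)$ has mean one over $x\sim N(0,I-\Gamma)$. By the Donsker--Varadhan inequality, $\MI(x;y)$ is at least the expected logarithm of this ratio under the joint law. Since $\Gamma^{-1}=I+tW$, this reads
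\begin{align}\label{eq:MI.lower}
\MI(x;y)\geq\cI(t)+\E[x'y]-\frac q2-\frac t2\,\E\bigl[(y-x)'W(y-x)\bigr].
\end{align}

\paragraph{Step 3: Part (i).} Let $\nu$ be the finitely supported maximizer in \eqref{eq:index}, and set $y=W^+\int uF_u\,d\nu(u)$, where $W^+$ is the pseudoinverse. Unbiasedness gives $\E[y\mid x]=x$, so $\E[x'y]=q$. The function $u\mapsto u'(y-x)$ is the projection of $u\mapsto F_u-u'x$ onto the linear functions in $L^2(\nu)$. Hence \eqref{eq:F.error} gives $t\,\E[(y-x)'W(y-x)]\leq q+1$. By \eqref{eq:MI.lower}, $\MI(x;M)\geq\MI(x;y)\geq\cI(t)-1/2$. Combining this with \eqref{eq:MI.upper} proves (i).

\paragraph{Step 4: Part (ii).} Inequality \eqref{eq:MI.lower} needs only that $\E[x'y]$ be close to $q$. I obtain this by drawing a reader who is correlated with $x$.

Within its span, $\cU=\{u:u'\Omega u\leq1\}$ for a positive definite $\Omega$. Extend $F_u$ from the boundary of $\cU$ to the whole span by positive homogeneity. Then \eqref{eq:F.error} holds with its right side multiplied by $u'\Omega u$.

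Work in an eigenbasis of the range of $W$, with eigenvalues $a_i>0$. Let $p_i=ta_i/(1+ta_i)$ and $c_i=(1+ta_i)^{-1/2}$. For $|\rho|\leq1$, let $(\xi_i,\zeta_i)$ be independent pairs of standard normal variables with correlation $\rho c_i$, and set $x_i=\sqrt{p_i}\,\xi_i$ and $u_i=\sqrt{a_i}\,\zeta_i$. For every $\rho$, $x\sim N(0,I-\Gamma)$ and $\E_\rho[u'x]=\rho q/\sqrt t$. Write $u'\Omega u=\zeta'\tilde\Omega\zeta$, so that $\tr\tilde\Omega=\tr(\Omega W)\leq1$. The covariance of $\zeta'\tilde\Omega\zeta$ and $\norm x^2$ is $2\rho^2\sum_i\tilde\Omega_{ii}c_i^2p_i\leq2$. Therefore
\begin{align}\label{eq:rho.error}
t\,\E_\rho(F_u-u'x)^2\leq q+3 .
\end{align}
Let $h(\rho)=\sqrt t\,\E_\rho F_u$. This function is smooth on $(-1,1)$, because $\E[F_u\mid x,u]$ has polynomial growth and does not depend on $\rho$. By \eqref{eq:rho.error}, $|h(\rho)-\rho q|\leq\sqrt{q+3}$. Put $\e=\frac12(q+3)^{-1/4}$. The mean value theorem gives $\rho\in(0,\e)$ with
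\begin{align}\label{eq:slope}
h'(\rho)\geq q-2\sqrt{q+3}/\e=q-4(q+3)^{3/4}.
\end{align}

Fix this $\rho$, and write $(\xi,\zeta)=\sqrt\rho\,(\xi^1,\zeta^1)+\sqrt{1-\rho}\,(\xi^0,\zeta^0)$, where the two pairs are independent and have correlation parameters $1$ and $s$. The sum has parameter $\rho+(1-\rho)s$. Differentiating the density of $(\xi^0,\zeta^0)$ at $s=0$ gives
\begin{align}\label{eq:score}
(1-\rho)h'(\rho)=\sqrt t\,\E\Bigl[F_u\sum_ic_i\xi_i^0\zeta_i^0\Bigr].
\end{align}
From now on $s=0$, so $\zeta^0$ is independent of $(M,\xi^0,\xi^1,\zeta^1)$. Let $x_i^j=\sqrt{p_i}\,\xi_i^j$ for $j=0,1$, and define
\begin{align*}
v=\E[\zeta^0F_u\mid M,\xi^1,\zeta^1],\qquad y=\frac{W^{-1/2}v-\sqrt{\rho(1-\rho)}\,x^1}{1-\rho}.
\end{align*}
Since $F_u$ is a function of $(M,\zeta^0,\zeta^1)$, conditioning also on $\xi^0$ does not change $v$. It follows that
\begin{align*}
(1-\rho)W^{1/2}(y-x^0)=v-\sqrt{1-\rho}\,W^{1/2}x=\E\bigl[\zeta^0(F_u-u'x)\mid M,\xi^0,\xi^1,\zeta^1\bigr].
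\end{align*}
Bessel's inequality and \eqref{eq:rho.error} now give
\begin{align*}
t\,\E\bigl[(y-x^0)'W(y-x^0)\bigr]\leq\frac{q+3}{(1-\e)^2}\leq(q+3)(1+6\e).
\end{align*}
Since $\sqrt{p_i/a_i}=\sqrt t\,c_i$, equation \eqref{eq:score} gives $\E[(x^0)'y]=h'(\rho)$. Moreover,
\begin{align*}
\MI(x^0;y)\leq\MI(x^0;M\mid\xi^1,\zeta^1)\leq\MI(x^0,\xi^1,\zeta^1;M)=\MI(x;M).
\end{align*}
Applying \eqref{eq:MI.lower} to $(x^0,y)$ and using \eqref{eq:slope},
\begin{align*}
\MI(x;M)\geq\cI(t)-\tfrac32-\tfrac{11}2(q+3)^{3/4}\geq\cI(t)-7(q+3)^{3/4}.
\end{align*}
Part (ii) follows from \eqref{eq:MI.upper} and $q\leq2\cI(t)$.

\subsection{Proof of Proposition \ref{prop:intervals}(i)}\label{app:lower}
Take an $(\ell,\eta)$-informative report of size $B$, and let $Y$ and $C_u$ be as in Lemma \ref{lem:reduction}. Since $B^+\leq2B+1$, it suffices to bound each index by a multiple of $B^+$.

\subsubsection{The Disagreement Index}
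Assume $\eta>0$ and let $s=\eta^2/(82e^{17}\ell^2)$. Choose $m\in\{0,\ldots,d-1\}$ and $u_1,\ldots,u_m\in\cU$ to maximize
\begin{align*}
\Delta=\frac{s^m}{m!}\det\bigl(u_i'u_j\bigr)_{i,j\leq m},
\end{align*}
where $\Delta=1$ for $m=0$.

I first bound $\cI$ in terms of $\Delta$. Let $e_n$ be the $n$th elementary symmetric polynomial in the eigenvalues $a_1\geq\cdots\geq a_d$ of some $W_\nu$. By the Cauchy--Binet formula, the Gram determinant of $n$ independent draws from $\nu$ has mean $n!\,e_n$. Thus $s^ne_n\leq\Delta$ for $n\leq d-1$. Since $d\geq2$,
\begin{align*}
\det(I+sW_\nu/2)^{1/2}\leq\prod_{i\leq d-1}(1+sa_i/2)\leq\sum_{n\leq d-1}(s/2)^ne_n\leq2\Delta .
\end{align*}
Hence $\cI(s/2)\leq\log(2\Delta)$. In view of \eqref{eq:index.properties}, it is enough to prove
\begin{align}\label{eq:Delta}
\tfrac3{16}\log\Delta\leq B^+.
\end{align}
This is trivial if $m=0$, so let $m\geq1$. Let $b_j$ be the distance from $u_j$ to the span of $u_1,\ldots,u_{j-1}$. It is at least the distance from $u_j$ to the span of all the other vectors. Deleting $u_j$ cannot increase $\Delta$, and $m!\geq(m/e)^m$. Therefore
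\begin{align}\label{eq:increments}
sb_j^2/m\geq1\quad\forall j,\qquad\quad\sum_j\log(sb_j^2/m)\geq\log\Delta-m .
\end{align}

Let $\mathcal L$ be the span of the $u_j$, and extend it to a subspace of dimension $m+1$. Draw $\mu$ from the centered spherical normal distribution on that subspace, with variance $p=\eta^2/(4(m+1))$ per coordinate. Then $\P\{\norm\mu>\eta\}\leq1/4$. Let $\mathcal E$ be the random set of indices $j$ for which the midpoint of $C_{u_j}$ is within $4\ell$ of $u_j'\mu$, taking the midpoint of an empty or unbounded interval to be zero. By Lemma \ref{lem:reduction}, $\P\{j\in\mathcal E\}\geq\frac34\cdot\frac12=\frac38$ for each $j$.

Write $\mu_{\mathcal L}$ and $X_{\mathcal L}$ for projections onto $\mathcal L$, and $\mathsf h$ for differential entropy. By data processing,
\begin{align*}
\MI(\mu_{\mathcal L};\norm X)\leq\MI(X_{\mathcal L};\norm X)\leq\mathsf h(\chi^2_{m+1})-\mathsf h(\chi^2_1)\leq1+\log(m+1)\leq2m .
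\end{align*}
Here I used $\mathsf h(\chi_1^2)=0.78\ldots>0$ and the fact that the exponential distribution maximizes entropy among positive variables with a given mean. The entropy of $\mathcal E$ is at most $m\log2$, and that of $J$ is at most $B^+$. Thus
\begin{align}\label{eq:fano.upper}
\MI(\mu_{\mathcal L};Y,\mathcal E)\leq3m+B^+ .
\end{align}
On the other hand, given $(Y,\mathcal E)$, each $u_j'\mu$ with $j\in\mathcal E$ lies in a known interval of length $8\ell$. Under the prior, $u_j'\mu$ has variance $pb_j^2$ given $u_1'\mu,\ldots,u_{j-1}'\mu$. Since $p\geq\eta^2/(8m)$, the posterior is supported on a set of prior probability at most
\begin{align*}
\prod_{j\in\mathcal E}\frac{8\ell}{\sqrt{2\pi p}\,b_j}\leq\prod_{j\in\mathcal E}\bigl(e^{17}sb_j^2/m\bigr)^{-1/2}.
\end{align*}
The divergence of the posterior from the prior is at least minus the logarithm of this product. Taking expectations and using \eqref{eq:increments},
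\begin{align*}
\MI(\mu_{\mathcal L};Y,\mathcal E)\geq\frac3{16}\sum_j\bigl[17+\log(sb_j^2/m)\bigr]\geq3m+\frac3{16}\log\Delta .
\end{align*}
Comparing with \eqref{eq:fano.upper} proves \eqref{eq:Delta}.

\subsubsection{The Noise Index}
Let $P$ be admissible with $\E S(P^{1/2}g)^2\geq(320\ell)^2$. I show that $1/\norm P\leq16(1+4B^+)$. This is trivial if $\norm P>1$. Otherwise, draw $\mu\sim N(0,P/16)$ and suppose the claim fails. Lemma \ref{lem:score}(a) then gives $\MI(\mu;Y)<1/512$. Let $\tilde\mu$ be a copy of $\mu$ that is independent of $Y$. By Pinsker's inequality, the laws of $(\mu,Y)$ and $(\tilde\mu,Y)$ are within $1/32$ in total variation.

Choose a measurable map $x\mapsto u(x)\in\cU$ with $|u(x)'x|=S(x)$ and $u(-x)=u(x)$, and put $\tilde u=u(\tilde\mu)$. By Lemma \ref{lem:reduction}, $u(\mu)'\mu\in C_{u(\mu)}$ with probability at least $3/4$. Hence $\tilde u'\tilde\mu\in C_{\tilde u}$ with probability at least $23/32$. The pairs $(\tilde\mu,Y)$ and $(-\tilde\mu,Y)$ have the same law, so the same is true of $-\tilde u'\tilde\mu$.

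Next, for each fixed $u$, $\P\{|C_u|\leq7\ell\}\geq11/16$. If $\tr P\leq\eta^2$, this holds because $\P\{\norm\mu>\eta\}\leq1/16$. If $\tr P^2\leq1$, it holds because the law $N(0,I+P/16)$ of $X$ has divergence at most $\tr(P/16)^2/4$ from $N(0,I)$, and so is within $1/16$ of it in total variation. By independence, the bound also holds for $\tilde u$.

The three events occur together with probability at least $1/8$, and then $2S(\tilde\mu)\leq7\ell$. So $\P\{S(\mu)\leq r\}\geq1/8$ for $r=7\ell/2$. Let $\varsigma$ be the largest standard deviation of $u'\mu$ over $u\in\cU$. Bounding the normal density gives $1/8\leq r\sqrt{2/\pi}/\varsigma$, so $\varsigma\leq7r$. The Poincar\'e inequality gives $\Var S(\mu)\leq\varsigma^2$, and Chebyshev's inequality then gives $\E S(\mu)\leq r+\sqrt8\,\varsigma\leq21r$. Therefore
\begin{align*}
\E S(P^{1/2}g)^2=16\,\E S(\mu)^2\leq16\cdot490\,r^2<(320\ell)^2,
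\end{align*}
which is a contradiction. This proves $\cN(320\ell,\eta)\leq16(1+4B^+)$.

\subsection{Proof of Proposition \ref{prop:intervals}(ii) and (iii)}\label{app:upper}
\subsubsection{Strong Heterogeneity}
Suppose $\eta^2\geq d$, and let $z=z_{1-\alpha/4}$. Use the index report with $t=32z^2\eta^2/(\beta\ell^2)$. If $H(\theta)\leq\eta$, Markov's inequality gives $H^2(\htheta)\leq2\eta^2/\beta$ with probability at least $1-\beta$. On that event \eqref{eq:index.CI} has length at most $2z\bsigma+\ell/2$, which is at most $\ell$ when $\ell\geq4z\bsigma$. Proposition \ref{prop:achievability} and \eqref{eq:index.properties} give the first case of (iii).

\subsubsection{A Common Construction}
Let $\e=\min\{\alpha,\beta\}/4$ and $L=c_1\ell$, where $c_1\in(0,1]$ is a small constant depending only on $\e$. Put $\eta_1=\max\{\eta,\ell/D\}$, $t=\eta_1^2/L^2$, and $\varsigma^2=\eta_1^2/q$. By \eqref{eq:index.properties} and Proposition \ref{prop:design},
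\begin{gather}
\cI(t)\leq c_1^{-2}\bigl[1+\cI(\eta^2/\ell^2)\bigr],\qquad\quad\varsigma^2u'\Gamma u\leq L^2\quad\forall u\in\cU,\label{eq:common.one}\\
\KL\bigl(N(x,\varsigma^2\Gamma)\,\|\,N(0,\varsigma^2I)\bigr)\leq\cI(t)\qquad\text{if }\norm x\leq\eta.\label{eq:common.two}
\end{gather}
In each remaining construction, the researcher either raises a flag and reports $J=1$, or uses Lemma \ref{lem:sampler} to convey a normal vector $Z$ and reports one plus its index. The size is then at most $2\log2$ plus the largest divergence used. A reader who sees the flag takes $CI_\lambda=\R$. Otherwise she takes $[\htau_w+u_\lambda'Z\pm\ell/2]$. Requirement \eqref{eq:length} holds if the flag has probability at most $\beta$ when $\norm\mu\leq\eta$. Requirement \eqref{eq:coverage} holds if, for every $\theta$, the probability of no flag and an error above $\ell/2$ is at most $\alpha$.

\subsubsection{Small Gaussian Width}
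Let $\hat\mu$ be a measurable minimizer of $S(X-x)$ over $\norm x\leq\eta$. Raise the flag if $S(X-\hat\mu)>G/\e$. When $\norm\mu\leq\eta$, $S(X-\hat\mu)\leq S(g)$, so the flag has probability at most $\e$. Without the flag, convey $Z\sim N(\hat\mu,\varsigma^2\Gamma)$ from a catalog drawn from $N(0,\varsigma^2I)$. By \eqref{eq:common.two}, the size is at most $\cI(t)+2\log2$. The reader's error is at most
\begin{align*}
|u_\lambda'(Z-\hat\mu)|+G/\e+|\htau_\lambda-\tau_\lambda|.
\end{align*}
By Chebyshev's inequality, this is at most $(L+\bsigma)/\sqrt\e+G/\e$ outside an event of probability $2\e$. For small $c_1$ and $\ell\geq C\max\{\bsigma,G\}$ with large $C$, the bound is at most $\ell/2$. This completes the proof of (iii).

\subsubsection{Bounded Cotype}
Let $\ell_0=L/(3\kappa)$ and $b=1+\cN(\ell_0,\eta)$. Define the compact convex sets
\begin{align*}
\cP_1=\{P:0\preceq P\preceq I/b,\ \tr P\leq\eta^2\},\qquad\cP_2=\{P:0\preceq P\preceq I/b,\ \tr P^2\leq1\},
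\end{align*}
and let $\cP=\cP_1+\cP_2$, which contains both.

\paragraph{Step 1: An enclosing ellipsoid.} I claim that there is a positive definite $A$ with
\begin{align}\label{eq:ellipsoid}
S(x)^2\leq x'Ax\quad\forall x\in\R^d,\qquad\quad\tr(AP)\leq L^2\quad\forall P\in\cP.
\end{align}
By the definition of $\cN$, $\E S(P^{1/2}g)^2<\ell_0^2$ on $\cP_1$ and on $\cP_2$. By the triangle inequality, it is at most $4\ell_0^2$ on $\cP$. Let $\mathcal Q$ be the set of finite sums $\sum_ix_ix_i'$ with $\sum_iS(x_i)^2>4L^2/9$. This set is nonempty and convex, and it is closed under adding positive semidefinite matrices. By \eqref{eq:cotype}, it is disjoint from $\cP$. So there is a nonzero symmetric $A$ with
\begin{align*}
\max_{P\in\cP}\tr(AP)\leq\inf_{Q\in\mathcal Q}\tr(AQ).
\end{align*}
The closure property forces $A\succeq0$. The left side is then positive, because $\cP$ contains a positive multiple of $I$. Scale $A$ so that it equals $4L^2/9$. Then $S(x)^2>4L^2/9$ implies $x'Ax\geq4L^2/9$, and homogeneity gives $S(x)^2\leq x'Ax$. Adding a small multiple of $I$ proves the claim. Note that \eqref{eq:ellipsoid} implies $u'A^{-1}u\leq1$ for all $u\in\cU$.

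\paragraph{Step 2: Long and short axes.} Let $m=\min\{d,\lfloor b\max\{\eta^2,b\}\rfloor\}$. Let $\Pi$ be the projection onto $m$ leading eigenvectors of $A$, and let $A_0=A(I-\Pi)$. Then
\begin{align}\label{eq:axes}
\tr(A\Pi)\leq bL^2,\qquad\norm{A_0}\leq\frac{2L^2}{\max\{\eta^2,b\}},\qquad\tr A_0^2\leq2L^4 .
\end{align}
The first bound holds because $\Pi/b$ belongs to $\cP_1$ or $\cP_2$. The others are trivial if $m=d$. If $m<d$, the second follows from $\norm{A_0}\leq\tr(A\Pi)/m$ and $m\geq b\max\{\eta^2,b\}/2$. For the third, put $f=(\tr A_0^2)^{1/2}$. The matrix $A_0/\max\{f,2L^2\}$ belongs to $\cP_2$, so $f^2\leq L^2\max\{f,2L^2\}$.

\paragraph{Step 3: Testing the short axes.} The statistic $\hat Q=X'A_0X-\tr A_0$ has mean $s=\mu'A_0\mu$. By \eqref{eq:axes}, its variance $2\tr A_0^2+4\mu'A_0^2\mu$ is at most $4L^4+8L^2s$, and $s\leq2L^2$ when $\norm\mu\leq\eta$. Chebyshev's inequality gives constants $C_1$ and $C_2$, depending only on $\e$, such that
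\begin{align}\label{eq:test}
\P_\theta\{\hat Q>C_1L^2\}\leq\e\quad\text{if }\norm\mu\leq\eta,\qquad\quad\P_\theta\{\hat Q\leq C_1L^2\}\leq\e\quad\text{if }s>C_2L^2.
\end{align}

\paragraph{Step 4: Encoding the long axes.} Define
\begin{align*}
\Xi(X)=\KL\bigl(N(\Pi X,\ \varsigma^2\Gamma+L^2A^{-1})\ \big\|\ N(0,\ \varsigma^2I+L^2A^{-1})\bigr).
\end{align*}
Raise the flag if $\hat Q>C_1L^2$ or $\Xi(X)>\cI(t)+b/\e$. Otherwise convey a draw $Z$ from the first of these two distributions, using a catalog drawn from the second. The size is at most $\cI(t)+b/\e+2\log2$, which by \eqref{eq:common.one} is the bound in (ii).

Suppose $\norm\mu\leq\eta$. The divergence between two convolutions is at most the sum of the divergences between their factors. Splitting $\Pi X=\Pi\mu+\Pi g$ and using \eqref{eq:common.two},
\begin{align*}
\Xi(X)\leq\cI(t)+\KL\bigl(N(\Pi g,L^2A^{-1})\,\|\,N(0,L^2A^{-1})\bigr)=\cI(t)+\frac{g'A\Pi g}{2L^2}.
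\end{align*}
The last term has mean at most $b/2$. By Markov's inequality and \eqref{eq:test}, the flag has probability at most $2\e\leq\beta$.

For coverage, let $\theta$ be arbitrary. If $s>C_2L^2$, the flag is raised with probability at least $1-\e$. If $s\leq C_2L^2$, write the reader's error in the absence of the flag as
\begin{align*}
(\htau_w-\tau_w)+u_\lambda'(Z-\Pi X)+u_\lambda'\Pi g-u_\lambda'(I-\Pi)\mu .
\end{align*}
The first three terms are centered normal variables, the second conditionally on the data, with standard deviations at most $\bsigma$, $\sqrt2L$, and $2\bsigma$. By \eqref{eq:ellipsoid}, the last term is at most $\sqrt s$ in absolute value. Outside an event of probability $3\e$, the error is therefore at most $(3\bsigma+2L)/\sqrt\e+\sqrt{C_2}\,L$. This is at most $\ell/2$ for small $c_1$ and $\ell\geq C\bsigma$ with large $C$, which proves (ii).

\subsection{Proof of Proposition \ref{prop:plateau}}\label{app:plateau}
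When $\tau_w=0$, the GLS estimate has a fixed distribution and is independent of $X$. I may therefore regard it as part of the seed, so that readers observe $Y=(\norm X,J,\omega)$. Let $U$ be uniform on the unit sphere, and let $CI(U)$ be the interval of the reader $u=DU$.

If $\mu=aU$, her estimand is $Da$, so $Da\in CI(U)$ with probability at least $1-\alpha$. Lemma \ref{lem:score}(b) gives $\MI(U;Y)\leq2\delta^2$. By Pinsker's inequality, the probability remains at least $1-\alpha-\delta$ when the reader is instead drawn independently of the data.

Let $\phi(X)$ be the conditional probability, given $X$, that the interval of an independent reader contains $Da$. Let $\bar P_r$ be the law of $X$ when $\mu$ is uniform on the sphere of radius $r$. I have shown that $\int\phi\,d\bar P_a\geq1-\alpha-\delta$. Both $\bar P_a$ and $\bar P_\eta$ are rotation invariant, and the noncentral chi-squared family has monotone likelihood ratios. Hence $d\bar P_a/d\bar P_\eta$ is an increasing function of $\norm X$. By the Neyman--Pearson lemma, $\int\phi\,d\bar P_\eta$ is at least the $\bar P_\eta$-probability of $\{F(\norm X^2;a)\geq\alpha+\delta\}$. This is the event $\{\hat\eta_{1-\alpha-\delta}\geq a\}$. Taking $\mu=-aU$ gives the bound for $-Da$.

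\section{Supplementary Lemmas}\label{app:lemmas}
The first two lemmas are known \citep{lielgamal,lianantharam}. I include the short proofs.

\begin{lemma}\label{lem:entropy}
If $J$ is a positive random integer with $\E\log J\leq B$, then its entropy is at most $B^+$.
\end{lemma}
\begin{proof}
The case $B=0$ is trivial. Otherwise let $a=1+1/B$, so that $\sum_jj^{-a}\leq1+B$. Comparing with the distribution proportional to $j^{-a}$ bounds the entropy by $aB+\log(1+B)=B^+$.
\end{proof}

Since size is a supremum over data values, Lemma \ref{lem:entropy} applies to a report of size $B$ under any distribution of the data that is independent of the seed.

\begin{lemma}\label{lem:sampler}
Let $P$ and $Q$ be distributions on $\R^d$ with $f=dP/dQ>0$. Let $Z_1,Z_2,\ldots$ be independent draws from $Q$, and let $T_1<T_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. Then $J=\argmin_jT_j/f(Z_j)$ exists almost surely, $Z_J\sim P$, and $\E\log J\leq\KL(P\|Q)+\log2$.
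\end{lemma}
\begin{proof}
By the mapping theorem, the points $(Z_j,T_j/f(Z_j))$ form a Poisson process whose intensity is the product of $P$ and Lebesgue measure. So the smallest second coordinate $T^*$ exists, is standard exponential, and is independent of $Z_J\sim P$. Given $(Z_J,T^*)$, the other points $(Z_j,T_j)$ form a Poisson process with the original intensity restricted to $\{(z,s):s>T^*f(z)\}$. The number of them that arrive before $T_J=T^*f(Z_J)$ is $J-1$, and its conditional mean is at most $T^*f(Z_J)$. Hence $\E[J\mid Z_J]\leq1+f(Z_J)$. Two applications of Jensen's inequality give
\begin{align*}
\E\log J\leq\E_P\log f+\E_P\log(1+1/f)\leq\KL(P\|Q)+\log2 .
\end{align*}
\end{proof}

\begin{lemma}\label{lem:reduction}
Suppose $\ell\geq\bsigma$ and some report of size $B$ is $(\ell,\eta)$-informative. Then there are a seed $\omega$, an integer $J=J(X,\omega)$ of size at most $B$, and intervals $C_u$ that depend only on $u$ and $Y=(\norm X,J,\omega)$, such that for all $u\in\cU$,
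\begin{align*}
\P_\mu\{u'\mu\in C_u\}\geq\tfrac34\quad\forall\mu,\qquad\quad\P_\mu\{|C_u|\leq7\ell\}\geq\tfrac34\quad\forall\mu:\norm\mu\leq\eta .
\end{align*}
\end{lemma}
\begin{proof}
For $u=u_\lambda$, let $C_u=CI_\lambda-\htau_w+[-3\bsigma,3\bsigma]$. Since $\P\{|\htau_w-\tau_w|>3\bsigma\}<0.01$, both probabilities are at least $0.79$, whatever the value of $\tau_w$. Now draw $\tau_w\sim N(0,v)$. Given the sampling error $\htheta-\theta$, the estimate $\htau_w$ has law $N(w'(\htheta-\theta),v)$. For large $v$, and uniformly in $\mu$, the law of $(X,\htau_w)$ is thus within $0.01$ in total variation of the law of $(X,\gamma)$, where $\gamma\sim N(0,v)$ is independent of $X$. Replace $\htau_w$ by $\gamma$ in the rules of the researcher and the readers, and add $\gamma$ to the seed. This does not increase the size.
\end{proof}

\begin{lemma}\label{lem:score}
Let $X\sim N(\mu,I_d)$ and $Y=(\norm X,J,\omega)$, where $J=J(X,\omega)$ has size at most $B$.
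\begin{enumerate}[label=(\alph*)]
\item If $\mu\sim N(0,P)$ with $0<\norm P\leq1$, then $\MI(\mu;Y)\leq\frac12\norm P(1+4B^+)$.
\item If $\mu=aU$ with $a>0$ and $U$ uniform on the unit sphere, then
\begin{align*}
\MI(U;Y)\leq\frac{a^2(a^2+d)B^+}{d(d-1)}.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
The likelihood of $Y$ relative to $\mu=0$ is $f_\mu(Y)=\E_0[\exp(\mu'X-\norm\mu^2/2)\mid Y]$. It is positive and smooth in $\mu$, since $X$ is bounded given $Y$. Its score is $\nabla_\mu\log f_\mu(Y)=\E_\mu[X-\mu\mid Y]$. Fix $\mu\neq0$. By Jensen's inequality, the component of the score along $\mu$ has second moment at most one. Let $v(Y)$ be the component orthogonal to $\mu$. I claim that
\begin{align}\label{eq:tangent}
\E_\mu\norm{v(Y)}^2\leq2B^+(\norm\mu^2+d)/d .
\end{align}
Let $\psi(s)=\log\E e^{sU_1}$. The identity $\E U_1^{2j+2}=\frac{2j+1}{d+2j}\E U_1^{2j}$ and a comparison of power series give $\psi'(s)\leq s/d$ for $s\geq0$. Hence, for $h\perp\mu$,
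\begin{align*}
\log\E_\mu\bigl[e^{h'X}\mid\norm X=r\bigr]=\psi\Bigl(r\sqrt{\norm\mu^2+\norm h^2}\Bigr)-\psi(r\norm\mu)\leq\frac{r^2\norm h^2}{2d}.
\end{align*}
Apply the Donsker--Varadhan inequality with $h=(d/r^2)v(Y)$. It shows that the divergence of the law of $X$ given $Y$ from the law of $X$ given $\norm X=r$ is at least $d\norm{v(Y)}^2/(2r^2)$. The mean of this divergence given $\norm X=r$ is $\MI(X;J,\omega\mid\norm X=r)$, which is at most $B^+$ by Lemma \ref{lem:entropy}. Multiplying by $2r^2/d$ and averaging over $r$ proves \eqref{eq:tangent}.

Now use the logarithmic Sobolev inequality. For a smooth positive density $f$ with respect to $\pi$, it states that
\begin{align*}
\int f\log f\,d\pi\leq C_\pi\int\norm{\nabla\log f}^2f\,d\pi .
\end{align*}
It holds with $C_\pi=\norm P/2$ for $\pi=N(0,P)$ \citep{gross}. It holds with $C_\pi=1/(2(d-1))$ and the spherical gradient when $\pi$ is uniform on the unit sphere of $\R^d$ \citep{mueller}. Apply it to the posterior density, which is proportional to $f_\mu(Y)$, and average over $Y$. The left side becomes the mutual information. In (a), \eqref{eq:tangent} and $\E\norm\mu^2\leq d$ bound the right side by $\frac12\norm P(1+4B^+)$. In (b), the spherical gradient of $U\mapsto\log f_{aU}(Y)$ is $av(Y)$, and \eqref{eq:tangent} gives the stated bound.
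\end{proof}

\end{document}
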